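\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eone}{\mathbf{e}_1}

\begin{document}

\title{Smooth Time-invariant Exponential Regulation of Uncertain Pure-feedback Systems: Three Adaptive Laws Suffice and Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou, Deng and Duan regulate $n$th-order pure-feedback systems with unknown time-varying parameters and control coefficients by $n$ adaptive laws, without a convergence rate. This paper determines which rates can be guaranteed with each number of adaptive laws. The controllers considered are time-invariant and $\mathcal C^1$, apply no input at zero plant state, and keep all signals bounded from an open set of initial controller states. A rate is guaranteed if every solution obeys it up to a constant that may depend on the solution. For every $n$ and every $\lambda>0$, a $\mathcal C^\infty$ controller with three adaptive laws is constructed that guarantees the rate $e^{-\lambda t}$. If the known bounds on the first and last drift terms have a nonzero linear part, then no controller with two adaptive laws guarantees an exponential rate. Under the same condition, the rates attainable with one or two laws are exactly the subexponential ones, and more than three laws give no further rates.
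\end{abstract}

\section{Introduction}

Adaptive backstepping is a standard tool for lower triangular systems with unknown parameters \citep{Krstic1995}, and parameter separation extends it to nonlinear parameterisations \citep{Lin2002}. \citet{Hou2015} combined it with high-gain adaptation \citep{Willems1984,Lei2006} to treat pure-feedback systems in pseudo-affine form, with time-varying parameters and unknown control coefficients. Their controller is time-invariant and $\mathcal C^1$. It keeps all signals bounded and drives the state to zero. It uses $n$ adaptive laws, where they count $2n$ for an extension of the method of \citet{Sun2007}. Their theorem gives no convergence rate.

Exponential regulation without persistent excitation is known for controllers of other kinds. One approach weights the adaptive law by a growing exponential of time \citep{Ilchmann1990,Song2017}; \citet{Ye2022} carry this out for strict-feedback systems with time-varying parameters and input gain. The weight is an unbounded internal signal, and storing its reciprocal instead makes the controller singular. Another approach uses switching or event-triggered updates \citep{Fu1986,Karafyllis2018}. Among smooth time-invariant designs, the closest result is that of \citet{Karafyllis2023} for constant parameters. It gives an exponential estimate of convergence to a residual ball. The ball reduces to the origin if the parameter lies in a preassigned set, and otherwise the remaining convergence has no quantified rate. A single adaptive gain can also handle unknown input coefficients when regulation to a small neighbourhood of the origin is enough \citep{Karafyllis2025}.

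This leaves two questions about the problem of \citet{Hou2015}. Can a smooth time-invariant controller with bounded signals guarantee exponential convergence at all? If so, how many adaptive laws does it need? We are not aware of an earlier answer to either.

In this paper we show that the answer is three laws, for every plant order $n$. Theorem~\ref{thm:three} gives a $\mathcal C^\infty$ controller with three laws for any prescribed exponential rate. Theorem~\ref{thm:two} shows that two laws cannot give an exponential rate, provided the uncertainty has a linear part (Assumption~3). It covers all $\mathcal C^1$ controllers that apply no input at $x=0$ and work from an open set of initial controller states. Corollary~\ref{cor:rates} then lists the attainable rates for every number of laws. Under the same assumption, the controller of \citet{Hou2015} guarantees no rate at all (Proposition~\ref{prop:norate}). All rates are understood up to a solution-dependent constant, and Remark~\ref{rem:uniform} shows that this is unavoidable.

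Several ingredients are classical. The backstepping stage is that of \citet{Hou2015} with added nonlinear damping. The three laws generate an ever slower oscillation, as near an attracting heteroclinic cycle \citep{May1975,Takens1994}. Its exponential sensitivity to small inputs was suggested by the irregular linear systems of \citet{Perron1930}. The lower bound uses the Lyapunov--Perron method \citep{Coppel1978} and Poincar\'e--Bendixson theory.

\section{Problem Formulation}

Consider the pure-feedback system
\begin{equation}\label{eq:plant}
\dot x_i=\varphi_i(\bar x_i,\theta)+g_i(\bar x_{i+1},\theta)\,x_{i+1},\qquad i=1,\dots,n,
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$, the state is $x=\bar x_n$, and the input is $x_{n+1}=u$. The functions $\varphi_i,g_i$ are $\mathcal C^1$, and $\theta(t)$ is a bounded piecewise continuous vector. The designer knows only $n$ and the $\mathcal C^1$ functions $\rho_i\ge0$ and $\phi_i\ge1$ in the following assumptions, which are those of \citet{Hou2015}.

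\medskip
\noindent\textbf{Assumption 1:} There are unknown constants $c_i$ such that $|\varphi_i(\bar x_i,\theta(t))|\le c_i\rho_i(\bar x_i)\sum_{j\le i}|x_j|$.

\medskip
\noindent\textbf{Assumption 2:} There are unknown constants $b_i,B_i>0$ such that $g_i(\bar x_{i+1},\theta(t))\ge b_i$ for $i\le n$, and $g_i(\bar x_{i+1},\theta(t))\le B_i\phi_i(\bar x_{i+1})$ for $i<n$.

\medskip
The normalisation $\phi_i\ge1$ loses nothing, since Assumption~2 forces $\inf\phi_i>0$. Let $\mathcal P$ be the class of all plants $(\varphi,g,\theta(\cdot))$ that satisfy Assumptions 1 and 2 for the given $\rho_i,\phi_i$. The next assumption is used only for lower bounds.

\medskip
\noindent\textbf{Assumption 3:} $\rho_1(0)>0$ and $\rho_n(0)>0$.

\medskip
A \emph{controller with $m$ adaptive laws} is a system
\begin{equation}\label{eq:ctrl}
\dot\xi=h(x,\xi),\qquad u=\alpha(x,\xi),\qquad \xi(0)\in\Xi,
\end{equation}
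where $h$ and $\alpha$ are $\mathcal C^1$ on $\R^n\times\R^m$, $\alpha(0,\xi)=0$ for all $\xi$, and $\Xi\subset\R^m$ is nonempty and open. Thus every scalar state of the controller counts as one law. A \emph{rate} is a continuous nonincreasing function $r:[0,\infty)\to(0,1]$ that tends to zero. It is \emph{subexponential} if $t^{-1}\ln r(t)\to0$.

\medskip
\noindent\textbf{GASS Problem with rate $r$:} Find a controller \eqref{eq:ctrl} such that, for every plant in $\mathcal P$, every $x(0)\in\R^n$ and every $\xi(0)\in\Xi$, the closed-loop solution is bounded on $[0,\infty)$ and
\begin{equation}\label{eq:rate}
\sup_{t\ge0}\,|x(t)|/r(t)<\infty .
\end{equation}
Such a controller is said to \emph{guarantee} $r$. Replacing \eqref{eq:rate} by $x(t)\to0$ gives the globally asymptotic state stabilization (GASS) problem of \citet{Hou2015}.

\begin{remark}
The condition $\alpha(0,\xi)=0$ says that a plant at rest is left at rest. Openness of $\Xi$ says that the controller need not be initialised exactly. The controller of \citet{Hou2015} has both properties, with $m=n$ and $\Xi=(0,\infty)^n$. Some condition like Assumption~3 is needed for a lower bound: if $n=1$ and $\rho_1\equiv0$, then $u=-x$ makes every solution decay exponentially.
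\end{remark}

\section{Main results}

We first construct the controller with three laws and prove its convergence rate. We then show that two laws are not enough.

\subsection{Control Scheme}

The controller state is $\xi=(k,\zeta_1,\zeta_2)$. Only the gain $k$ enters the control law.

\medskip
\noindent\textbf{\emph{Step 0:}} Put $\alpha_0=0$ and, for $i=1,\dots,n$,
\begin{equation}\label{eq:virtual}
z_i=x_i-\alpha_{i-1},\qquad \omega_i=\psi_i^2z_i^2,\qquad \alpha_i=-(k+\omega_i)\psi_i^2z_i,\qquad u=\alpha_n .
\end{equation}
The smooth functions $\psi_i(\bar x_i,k)\ge1$ are chosen in the following steps. Put $z_{n+1}=0$ and $\Omega=\sum_i\omega_i$, so that $\Omega\ge|z|^2$.

\medskip
\noindent\textbf{\emph{Step $i$ $(1\le i\le n)$:}} Suppose that $\psi_1,\dots,\psi_{i-1}$ are fixed. Then $(\bar x_i,k)\mapsto(\bar z_i,k)$ is a smooth triangular diffeomorphism, and $\bar z_i=0$ exactly when $\bar x_i=0$. The functions $x_1,\dots,x_i$ and $\partial\alpha_{i-1}/\partial k$ are smooth and vanish at $\bar z_i=0$. Hence there is a known continuous function $\eta_i(\bar x_i,k)\ge0$ with
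\[
\rho_i\sum_{j\le i}|x_j|+\sum_{j<i}\Big|\frac{\partial\alpha_{i-1}}{\partial x_j}\Big|\Big(\rho_j\sum_{l\le j}|x_l|+\phi_j|x_{j+1}|\Big)+\Big|\frac{\partial\alpha_{i-1}}{\partial k}\Big|\le\eta_i|\bar z_i| .
\]
Choose any $\mathcal C^\infty$ function $\psi_i\ge1+\eta_i+\phi_{i-1}$, where $\phi_0=0$.

Suppose now that $k\ge0$ and $|\dot k|\le D$. Let $C_0$ be the largest of $D$ and all $c_j,B_j$, and let $b=\min_jb_j$. Then
\begin{equation}\label{eq:zdot}
\dot z_i=g_i(z_{i+1}+\alpha_i)+d_i,\qquad |d_i|\le C_0\psi_i|\bar z_i| .
\end{equation}
We have $|z_id_i|\le C_0\Omega$, $|g_iz_iz_{i+1}|\le C_0\Omega$ and $g_iz_i\alpha_i\le-b(k+\omega_i)\omega_i$. Summing over $i$, with $C_1=2nC_0$, gives
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\frac{|z|^2}{2}\le(C_1-bk)\,\Omega-\frac bn\,\Omega^2 .
\end{equation}

\medskip
\noindent\textbf{\emph{Step $n+1$:}} The adaptive laws see the plant only through
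\[
E=\frac{|z|^2}{1+|z|^2}\in[0,1).
\]
Let $N=4000$. Let $\chi:\R\to[0,1]$ be smooth and even, with $\chi(v)=0$ for $|v|\le1$ and $\chi(v)=1$ for $|v|\ge2$. Put $\sigma(v)=\operatorname{sgn}(v)\chi(v)$ and
\begin{align*}
\Psi(v,w,q)&=q\,\sigma(w)-\sigma(v)+\tfrac N2\big(\chi(v)\sigma(w)+\sigma(v)\chi(w)\big),\\
a(v_1,v_2)&=\big(1-\chi(v_1/2)\big)\big(1-\chi(v_2/2)\big).
\end{align*}
Writing $M=\max(|v_1|,|v_2|)$, we have $a=1$ for $M\le2$ and $a=0$ for $M\ge4$. Choose smooth functions $f,q,\beta$ of $k$, of period $4$, such that
\begin{itemize}
\item $0\le f\le2$, $f$ vanishes only on $4\mathbb Z$, $f\ge1$ on $[-3,-1]$, and $f(k)=k^2$ on $[-1,0]$;
\item $|q|\le2$, and $q(k)=-k$ on $[-1,0]$;
\item $0\le\beta\le1$, $\beta=1$ on $[-3,-2]$, and $\beta=0$ on $[-1,0]$.
\end{itemize}
Let $v^\circ=(2N,-2N)$ and $\zeta_i^\circ=\tanh v_i^\circ$. Choose $R>0$ so large that
\begin{equation}\label{eq:R}
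2e^{-R/3}+(N+4)/R\le\tanh(2N+1)-\tanh(2N).
\end{equation}
With $v_i=\operatorname{artanh}\zeta_i$ and a design parameter $\Lambda>0$, the adaptive laws are
\begin{equation}\label{eq:laws}
\begin{aligned}
\Lambda^{-1}\dot k&=f(k)+a(v_1,v_2),\\
\Lambda^{-1}\dot\zeta_1&=(1-\zeta_1^2)\,\Psi(v_1,-v_2,q(k))-E\,\sigma(v_1)-R\beta(k)(\zeta_1-\zeta_1^\circ),\\
\Lambda^{-1}\dot\zeta_2&=(1-\zeta_2^2)\,\Psi(v_2,v_1,q(k))-E\,\sigma(v_2)-R\beta(k)(\zeta_2-\zeta_2^\circ),
\end{aligned}
\end{equation}
with $\Xi=(0,\infty)\times(-1,1)^2$. The functions $\chi(v_i)$, $\sigma(v_i)$ and $\chi(v_i/2)$ are constant for $\zeta_i$ near $\pm1$, and we continue them by these constants to $|\zeta_i|\ge1$. The controller \eqref{eq:virtual}, \eqref{eq:laws} is then $\mathcal C^\infty$ on all of $\R^n\times\R^3$.

\begin{remark}
The mechanism is as follows. The gain creeps towards a multiple of $4$, and its remaining distance $q\approx1/t$ serves as a clock. Meanwhile $v$ spirals outwards. Crossing an axis takes a time of order $1/q$, during which the other coordinate shrinks at unit speed. So the spiral must have radius of order $t$ to stay out of the square $M\le2$. But the input $E$ keeps $|v_i|$ below about $\frac12\ln(1/E)$. Hence either $E$ is exponentially small, or the term $a$ pushes $k$ past its resting point. In the second case the term with $\beta$ restarts the spiral.
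\end{remark}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:three}
Let $\lambda>0$ and $\Lambda=\lambda(2N+5)^2/2$. Under Assumptions 1 and 2, the $\mathcal C^\infty$ controller \eqref{eq:virtual}, \eqref{eq:laws}, which has three adaptive laws, guarantees the rate $e^{-\lambda t}$. The gain $k(t)$ is nondecreasing and has a finite limit.
\end{theorem}

The proof separates the plant from the adaptive laws. Consider any system of laws with state $\xi=(k,\zeta)$, driven by an input $E$. Call it an \emph{$r$-generator} if the following hold for every continuous $E:[0,\infty)\to[0,1]$ and every initial state in $\Xi$.
\begin{itemize}
\item[(G1)] The solution exists on $[0,\infty)$, with $k\ge0$ and $0\le\dot k\le D$, and $\zeta$ stays in a bounded set. This set and $D$ do not depend on $E$.
\item[(G2)] If $k$ is bounded, then $\int_t^\infty E\,ds=O(r(t)^2)$.
\item[(G3)] If $E$ decays faster than every exponential, then $k$ is bounded.
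\end{itemize}

\begin{lemma}\label{lem:gen}
The control law \eqref{eq:virtual}, combined with an $r$-generator driven by $E=|z|^2/(1+|z|^2)$, guarantees the rate $r$.
\end{lemma}

\begin{proof}
By (G1), inequality \eqref{eq:lyap} holds on the interval of existence. It gives $|z|^2\le\max\{|z(0)|^2,nC_1/b\}$. Since $k$ grows at most linearly and $x$ is a continuous function of $(z,k)$, the solution exists for all $t\ge0$.

If $k\to\infty$, then \eqref{eq:lyap} and $\Omega\ge|z|^2$ show that $E$ decays faster than every exponential. This contradicts (G3). So $k$ is bounded, and therefore so are $x$ and $u$.

All $g_i$ and $\psi_i$ are now bounded along the solution, so \eqref{eq:zdot} gives $|\dot z|\le L|z|$ for some $L$. Thus $|z(t)|\le e^L|z(s)|$ for $t\le s\le t+1$. By (G2),
\[
|z(t)|^2=O\Big(\int_t^{t+1}E\,ds\Big)=O(r(t)^2).
\]
Finally $|x|=O(|z|)$, because $(z,k)$ is bounded and $x$ is a smooth function of $(z,k)$ that vanishes at $z=0$.
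\end{proof}

\begin{lemma}\label{lem:three}
Let $K=2N+5$. For $\Lambda=1$, the system \eqref{eq:laws} is an $r$-generator with $r(t)=e^{-2t/K^2}$.
\end{lemma}

\begin{proof}
We work in the coordinates $v_i$, for which $\dot v_i=\dot\zeta_i\cosh^2v_i$. Write $\chi_i=\chi(v_i)$ and $\kappa_i=E\cosh^2v_i\ge0$. Note that $|\Psi|\le N+3$.

\emph{Property (G1).} The term with $E$ never increases $|v_i|$. The term with $\beta$ does not increase it when $|v_i|\ge2N$. Hence
\begin{equation}\label{eq:growth}
M(t)\le\max\{M(0),2N\}+(N+3)t .
\end{equation}
So $\zeta$ stays in $(-1,1)^2$. Also $0\le\dot k\le3$.

\emph{The motion when $\beta=0$ and $0\le q\le1$.} The function $\Psi$ is odd in $(v,w)$. Therefore the equations for $v$ are invariant under the quarter turn
\[
\mathsf T(v_1,v_2)=(v_2,-v_1).
\]
The four images of the sector $S=\{v_1\ge1,\ v_2\le1\}$ under powers of $\mathsf T$ cover the set $\{M\ge1\}$. For $v_1\ge-1$ and $v_2\le1$ the equations read
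\begin{equation}\label{eq:sector}
\dot v_1=q\chi_2+\chi_1(N\chi_2-1-\kappa_1),\qquad
\dot v_2=q\chi_1+(1+\kappa_2)\chi_2 .
\end{equation}
In particular $\dot v_1\ge0$ when $|v_1|\le1$ and $v_2\le1$. So a solution that starts in $S$ stays there until $v_2=1$. At that moment $\mathsf Tv=(1,-v_1)$ lies in $S$ again.

\emph{Property (G2).} Suppose that $k$ is bounded, so that it converges. Since $\dot k$ and $\dot\zeta$ are bounded, $f(k)+a$ is uniformly continuous in $t$, and Barbalat's lemma gives $f(k)+a\to0$. Hence $k$ increases to some $k^*\in4\mathbb Z$, and there is $t_0$ such that $M>2$ and $k^*-1\le k\le k^*$ for $t\ge t_0$. For these times $\beta=0$, $q=k^*-k$ and $\dot q\le-q^2$. Thus
\[
0\le q\le1/\tau,\qquad \tau=t-t_0+1 .
\]

In $S$ consider $U=v_1+(N+2)(1-v_2)$. It satisfies $v_1\le U\le KM$. By \eqref{eq:sector} and $M>2$,
\[
\dot U\le\chi_2+N\chi_1\chi_2-\chi_1-(N+2)\chi_2\le-\chi_1-\chi_2\le-1 .
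\]
So a solution that lies in $S$ at time $t$ reaches $v_2=1$ within time $KM(t)$, and at that moment $M=v_1\le KM(t)$.

Fix $t\ge t_0$. After applying a power of $\mathsf T$, we may assume $v(t)\in S$. Let $t_1\ge t$ be the first time with $v_2=1$, so that $2<v_1(t_1)\le KM(t)$. Now apply $\mathsf T$. The turned solution starts in $S$ with second coordinate below $-2$. That coordinate reaches $1$ within a further time $K^2M(t)$. On the way it crosses $[-1,1]$, where its speed is at most $q\le1/\tau(t)$. Therefore
\begin{equation}\label{eq:radius}
M(t)\ge2\tau(t)/K^2\qquad(t\ge t_0).
\end{equation}

For large $t$, choose $i$ with $|v_i(t+1)|=M(t+1)$. Since $|v_i|$ grows at speed at most $N+3$, \eqref{eq:radius} gives $|v_i|\ge2$ on $[t,t+1]$. On this interval $y=1-|\zeta_i|$ satisfies $\dot y\ge-2(N+3)y+E$. Hence
\[
e^{-2(N+3)}\int_t^{t+1}E\,ds\le y(t+1)\le2e^{-2M(t+1)}=O\big(e^{-4t/K^2}\big).
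\]
Summing over consecutive unit intervals proves (G2).

\emph{Property (G3).} Suppose that $E$ decays faster than every exponential but $k\to\infty$. By \eqref{eq:growth}, $\kappa_1,\kappa_2\le1$ after some time. Consider a later passage of $k$ through an interval $[4j-3,4j-1]$.

The passage through $[4j-3,4j-2]$ lasts at least $1/3$. During it, $|\dot\zeta_i+R(\zeta_i-\zeta_i^\circ)|\le N+4$. By \eqref{eq:R}, it ends with $|v_i-v_i^\circ|\le1$. The passage through $[4j-2,4j-1]$ lasts at most $1$. During it, the term with $\beta$ does not increase $|v_i-v_i^\circ|$, and the other terms contribute a speed of at most $N+4$. So at the time $t_1$ when $k=4j-1$,
\begin{equation}\label{eq:start}
v_1\ge N-5,\qquad v_2\le-(N-5).
\end{equation}

Put $\tau=t-t_1+1$. From $v(t_1)$, solve the equations for $v$ with the given $E$, with $\beta=0$ and with $q=1/\tau$. This solution also obeys \eqref{eq:growth}, so $\kappa_i\le1$ along it. We show that it has $M\ge4$ for all $\tau\ge1$. Then $a=0$, and together with $k=4j-1/\tau$ it solves \eqref{eq:laws}. By uniqueness this contradicts $k\to\infty$.

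\emph{Claim.} Suppose that $v_1\ge1$ and $v_2=-A\le-20\tau_0$ at some $\tau_0\ge1$. Then $v_2$ first reaches $1$ at a time $\tau_1\ge\tau_0+A/3$. Moreover $M\ge4$ on $[\tau_0,\tau_1]$, and $v_1(\tau_1)\ge20\tau_1$.

By \eqref{eq:start}, the hypothesis of the claim holds at $\tau_0=1$. After the turn $\mathsf T$ it holds again at $\tau_1$. Since $A\ge20$, the successive times do not accumulate. So the claim completes the proof.

To prove the claim, note from \eqref{eq:sector} that $0\le\dot v_2\le3$ in $S$, and that $\dot v_2\ge1$ while $v_2\le-2$. Let $\tau_a$ and $\tau_b$ be the first times at which $v_2=-4$ and $v_2=-2$. Then
\[
\tau_0+(A-4)/3\le\tau_a\le\tau_b\le\tau_0+A\le1.05A .
\]
Since $A\ge20\tau_0\ge20$, this gives $\tau_a-3\tau_0\ge A/6$. On $[\tau_0,\tau_a]$ we have $\dot v_1\ge1/\tau+(N-2)\chi_1$. So $v_1\ge2$ from time $3\tau_0$ on, and
\[
v_1(\tau_a)\ge(N-2)A/6\ge506A .
\]
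Throughout $S$ we have $\dot v_1\ge-2$. Hence $v_1\ge460A$ for $\tau_a\le\tau\le\min\{\tau_1,23A\}$, where $\tau_1=\infty$ if $v_2$ never reaches $1$. On this interval $\chi_1=1$, so $\dot v_2\ge1/\tau$. It follows that $\tau_1\le e^3\tau_b<23A$, and so $v_1(\tau_1)\ge460A\ge20\tau_1$. Finally, $v_2\le-4$ before $\tau_a$ and $v_1\ge4$ after it, so $M\ge4$. The bound $\tau_1\ge\tau_0+A/3$ follows from $\dot v_2\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The factor $\Lambda$ in \eqref{eq:laws} rescales time. By Lemma~\ref{lem:three}, the laws form an $r$-generator with $r(t)=e^{-2\Lambda t/K^2}=e^{-\lambda t}$. Apply Lemma~\ref{lem:gen}.
\end{proof}

Slower rates need only one law. This will show that the lower bound of Section~\ref{sec:lower} is sharp.

\begin{theorem}\label{thm:one}
Under Assumptions 1 and 2, every subexponential rate $r$ is guaranteed by a $\mathcal C^1$ controller with one adaptive law.
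\end{theorem}

\begin{proof}
For $y>0$ let $\mu_0(y)$ be the supremum of $8t^{-1}\ln(1/r(t))$ over those $t\ge1$ with $r(t)^2/2\le y$. This function is bounded and nondecreasing, and it tends to zero as $y\to0$. Put $\mu(y)=y+y^{-1}\int_y^{2y}\mu_0$ and $\mu(0)=0$. Then $\mu$ is continuous and increasing, and $\mu\ge\mu_0$.

Let $f_r$ be a $\mathcal C^1$ function of period $1$ that is positive off the integers and equals $\int_0^{|k|}\mu$ for $|k|\le1/4$. We show that
\[
\dot k=f_r(k)+E,\qquad \Xi=(0,\infty),
\]
is an $r$-generator. Property (G1) is clear.

If $k$ is bounded, it increases to an integer $j$. For large $t$ the distance $y=j-k$ lies in $[0,1/4]$ and satisfies $\int_t^\infty E\,ds\le y(t)$ and $\dot y\le-\frac12y\,\mu(y/2)$. Suppose that $y(t)>r(t)^2$ for a large $t$. Integrating over $[t/2,t]$ gives
\[
y(t)\le\exp\big(-\tfrac t4\,\mu(r(t)^2/2)\big)\le r(t)^2,
\]
a contradiction. This proves (G2).

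For (G3), let $L=\max|f_r'|$ and suppose that $k\to\infty$. Choose a time $t_1$ at which $k=j-1/2$ for an integer $j$, so late that $\int_{t_1}^\infty e^{L(s-t_1)}E\,ds<1/2$. While $y=j-k\ge0$ we have $\dot y\ge-Ly-E$. So $y$ stays positive, a contradiction.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:two}
Suppose that Assumption 3 holds, and that a controller \eqref{eq:ctrl} with $m\le2$ adaptive laws solves the GASS problem for $\mathcal P$. Then there are a plant in $\mathcal P$ and a closed-loop solution, with $\xi(0)\in\Xi$, such that $x(t)\neq0$ for all $t$ and
\[
\lim_{t\to\infty}\frac{\ln|x(t)|}{t}=0 .
\]
\end{theorem}

We first reduce the theorem to a statement about the controller alone. Until further notice $m$ is arbitrary. Let $\eone=(1,0,\dots,0)\in\R^n$. Fix $s_0\in(0,1]$ such that $\rho_1(s)>0$ and $\rho_n(s\eone)>0$ for $0\le s\le s_0$. Put $H(s,\xi)=h(s\eone,\xi)$ and $F(\xi)=H(0,\xi)$, and consider
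\begin{equation}\label{eq:open}
\dot\xi=H(s(t),\xi).
\end{equation}
A \emph{test signal} is a continuous, piecewise $\mathcal C^1$ function $s:[0,\infty)\to(0,s_0]$ with $\dot s/s$ bounded.

\begin{lemma}\label{lem:real}
Let $s$ be a test signal and $\xi$ a bounded solution of \eqref{eq:open} on $[0,\infty)$. Then $(s\eone,\xi)$ is a closed-loop solution for some plant in $\mathcal P$.
\end{lemma}

\begin{proof}
Take $g_i\equiv1$, $\varphi_1=\theta_1\rho_1(x_1)x_1$, $\varphi_n=\theta_2\rho_n(x)x_1$, and $\varphi_i=0$ otherwise. If $n=1$, let $\varphi_1$ be the sum of the two terms. Put
\[
\theta_1=\frac{\dot s}{s\rho_1(s)},\qquad \theta_2=-\frac{\alpha(s\eone,\xi)}{s\rho_n(s\eone)} .
\]
Both are piecewise continuous. They are bounded, because $\xi$ is bounded, $\alpha$ is $\mathcal C^1$ and $\alpha(0,\xi)=0$. Substitution shows that $x=s\eone$ solves \eqref{eq:plant}.
\end{proof}

Let $\mathcal O\supset\Xi$ be the set of states that \eqref{eq:open} can reach from $\Xi$ with piecewise continuous inputs in $[0,s_0]$. It is forward invariant under such inputs. It is also open, since for a fixed input the map $\xi(0)\mapsto\xi(T)$ is a homeomorphism between open sets. A \emph{slow pair} consists of a test signal $s$ with $t^{-1}\ln s(t)\to0$ and a bounded solution of \eqref{eq:open} on $[0,\infty)$ with $\xi(0)\in\mathcal O$.

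\begin{lemma}\label{lem:slow}
If a slow pair exists, then the conclusion of Theorem~\ref{thm:two} holds.
\end{lemma}

\begin{proof}
If $\xi(0)\in\Xi$, apply Lemma~\ref{lem:real}. Otherwise some input on an interval $[0,T]$ steers a point of $\Xi$ to $\xi(0)$. Approximate it in $L^1$ by a $\mathcal C^1$ function with values in $(0,s_0]$ that equals $s(0)$ at time $T$. Solve \eqref{eq:open} backwards from $\xi(0)$ with the new input. If the approximation is close enough, Gronwall's inequality shows that this solution exists on $[0,T]$ and starts in the open set $\Xi$. Concatenate it with the slow pair and apply Lemma~\ref{lem:real}.
\end{proof}

For $\epsilon>0$, let $X_\epsilon$ be the Banach space of continuous $w:[0,\infty)\to\R^m$ with $\|w\|_\epsilon=\sup_te^{\epsilon t}|w(t)|<\infty$. Call a bounded solution $\xi^0$ of $\dot\xi=F(\xi)$ on $[0,\infty)$ \emph{tame} if there is a bounded continuous matrix function $A(t)$ with two properties:
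\begin{itemize}
\item $A(t)-DF(\xi^0(t))\to0$;
\item for arbitrarily small $\epsilon>0$ there is a bounded linear operator $\mathcal G$ on $X_\epsilon$ such that $y=\mathcal Gw$ solves $\dot y=A(t)y+w$.
\end{itemize}

\begin{lemma}\label{lem:tame}
If a tame solution starts in $\mathcal O$, then a slow pair exists.
\end{lemma}

\begin{proof}
Choose numbers $1\ge\epsilon_1>\epsilon_2>\cdots$, tending to zero, for which the operator exists. Choose $\varrho>0$ such that $\mathcal O$ contains the closed ball of radius $\varrho$ about $\xi^0(0)$. Let $s^0=0$. We construct numbers $\delta_j\in(0,2^{-j}s_0]$ and solutions $\xi^j$ of \eqref{eq:open} for the inputs $s^j=s^{j-1}+\delta_je^{-\epsilon_jt}$, such that
\begin{equation}\label{eq:ind}
\sup_t|\xi^j-\xi^{j-1}|\le2^{-j}\varrho,\qquad \xi^j(t)-\xi^{j-1}(t)\to0 .
\end{equation}

Suppose that $\xi^{j-1}$ is constructed, and write $\epsilon=\epsilon_j$. Let $\gamma_T:[0,\infty)\to[0,1]$ be continuous, zero on $[0,T]$ and one on $[T+1,\infty)$. For $0<\delta\le1$ and $\|\Delta\|_\epsilon\le1$ put
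\[
\mathcal N(\Delta)=\gamma_T\big[H(s^{j-1}+\delta e^{-\epsilon t},\,\xi^{j-1}+\Delta)-H(s^{j-1},\xi^{j-1})-A\Delta\big].
\]
The distance between $(s^{j-1}+\delta e^{-\epsilon t},\xi^{j-1}+\Delta)$ and $(0,\xi^0(t))$ tends to zero as $t\to\infty$, uniformly in $\delta$ and $\Delta$. So $D_\xi H-A(t)$, evaluated at these points, tends to zero uniformly. We can therefore fix $T$ such that $\mathcal G\mathcal N$ has Lipschitz constant at most $1/2$ on the unit ball of $X_\epsilon$, for every $\delta\le1$.

Also $\|\mathcal N(0)\|_\epsilon=O(\delta)$. Hence, for small $\delta$, the map $\mathcal G\mathcal N$ has a fixed point with $\|\Delta\|_\epsilon=O(\delta)$. On $[T+1,\infty)$ the function $\xi^{j-1}+\Delta$ solves \eqref{eq:open} for the input $s^{j-1}+\delta e^{-\epsilon t}$. Continue this solution backwards. For small $\delta$ it exists on $[0,T+1]$ and stays within $O(\delta)$ of $\xi^{j-1}$ there. A small enough $\delta_j=\delta$ gives \eqref{eq:ind}.

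The inputs $s^j$ converge uniformly to $s=\sum_j\delta_je^{-\epsilon_jt}$. The solutions $\xi^j$ converge uniformly to a bounded solution of \eqref{eq:open} for this input, which starts in $\mathcal O$. We have $0<s\le s_0$ and $|\dot s|\le s$. Finally $s\ge\delta_je^{-\epsilon_jt}$ for every $j$, so $t^{-1}\ln s(t)\to0$.
\end{proof}

\begin{lemma}\label{lem:cases}
A bounded solution $\xi^0$ of $\dot\xi=F(\xi)$ is tame in each of the following cases: (i) it converges; (ii) it is periodic; (iii) $m=2$ and its $\omega$-limit set $\Gamma$ consists of equilibria.
\end{lemma}

\begin{proof}
(i) Let $A$ be the value of $DF$ at the limit. For all but finitely many $\epsilon$, the matrix $A+\epsilon I$ has no eigenvalue on the imaginary axis. With $P$ its stable spectral projection, take
\[
(\mathcal Gw)(t)=\int_0^te^{A(t-\tau)}Pw(\tau)\,d\tau-\int_t^\infty e^{A(t-\tau)}(I-P)w(\tau)\,d\tau .
\]

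(ii) Let $A(t)=DF(\xi^0(t))$. By Floquet's theorem, a real periodic change of variables makes $A$ constant. Then use the operator of (i).

(iii) The set $\Gamma$ is compact and connected. By (i) we may assume that it is not a single point. We first show that $DF(p)$ is nilpotent for every $p\in\Gamma$. Since $p$ is a non-isolated zero of $F$, we have $\det DF(p)=0$. Suppose that the trace $\nu$ of $DF(p)$ is nonzero.

After an affine change of variables, $p=0$ and $DF(0)=\operatorname{diag}(0,\nu)$. Then $y_1=\xi_1$ and $y_2=F_2(\xi)$ are $\mathcal C^1$ coordinates near $p$. Take a closed square $Q$ about $p$ in these coordinates, so small that it does not contain $\Gamma$ and that on it
\[
\Big|\frac{\partial F_1}{\partial y_2}\Big|\le\min\Big\{1,\frac{|\nu|}4\Big\},\qquad
\Big|\frac{\partial F_2}{\partial\xi_1}\Big|\le1,\qquad
\Big|\frac{\partial F_2}{\partial\xi_2}-\nu\Big|\le\frac{|\nu|}4 .
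\]
By the boundary bumping theorem \citep[Ch.~V]{Nadler1992}, the component of $p$ in $\Gamma\cap Q$ reaches $\partial Q$. It lies in $\{y_2=0\}$, so it contains a segment $I\times\{0\}$ of positive length. On this segment $F_1=0$. Hence, at points of $Q$ with $y_1\in I$,
\[
|\dot y_1|\le|y_2|,\qquad |\dot y_2-\nu y_2|\le|\nu|\,|y_2|/2 .
\]
Follow solutions forwards in time if $\nu<0$, and backwards if $\nu>0$. Then $|y_2|$ decays exponentially, and $y_1$ moves by at most $2/|\nu|$ times the initial value of $|y_2|$. So a solution that starts close to the midpoint $p'$ of the segment stays close to $p'$ and converges.

The solution $\xi^0$ comes arbitrarily close to $p'$. If $\nu<0$, it therefore converges. If $\nu>0$, then $\xi^0(0)$ is arbitrarily close to $p'$, so $\xi^0$ is constant. In both cases $\Gamma$ is a single point, a contradiction. Thus $DF(p)^2=0$ on $\Gamma$.

Now let $A(t)=DF(\xi^0(t))$, with transition matrix $\Phi$, and let $L=\max_\Gamma\|DF\|$. Given $\epsilon>0$, choose $\ell$ with $2+L\ell\le e^{\epsilon\ell/2}$. The solution approaches $\Gamma$, and its speed tends to zero. So, as $t\to\infty$, the matrix $A$ is within $o(1)$ of $DF(p_t)$ throughout $[t,t+\ell]$, for some $p_t\in\Gamma$. Hence, for large $t$,
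\[
\|\Phi(t,t+\ell)\|\le\|I-\ell\,DF(p_t)\|+1\le e^{\epsilon\ell/2}.
\]
It follows that $\|\Phi(t,\tau)\|\le C_\epsilon e^{\epsilon(\tau-t)/2}$ for all $\tau\ge t\ge0$. The operator $(\mathcal Gw)(t)=-\int_t^\infty\Phi(t,\tau)w(\tau)\,d\tau$ is therefore bounded on $X_\epsilon$.
\end{proof}

We use two facts from Poincar\'e--Bendixson theory for planar $\mathcal C^1$ vector fields \citep[Sec.~7.3]{Teschl2012}.
\begin{itemize}
\item[(PB1)] A solution that lies in the $\omega$-limit set of a bounded solution is periodic, or else its own $\omega$-limit set consists of equilibria.
\item[(PB2)] Let a solution meet a closed transversal segment $\Sigma$ at consecutive points $p'\neq p''$. The arc between them and the segment $[p',p'']$ form a Jordan curve. This curve separates the part of $\Sigma$ before $p'$ from the part beyond $p''$. After $p''$, the solution stays on the side that contains the latter part.
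\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By adding a constant state if necessary, we may assume $m=2$. By Lemma~\ref{lem:slow}, it suffices to find a slow pair. A closed-loop solution with $x(0)=0$ has $x\equiv0$. So the solution $\xi^0$ of $\dot\xi=F(\xi)$ from any point of $\Xi$ is bounded. Let $\Gamma$ be its $\omega$-limit set.

If $\Gamma$ consists of equilibria, then $\xi^0$ is tame by Lemma~\ref{lem:cases}. If $\Gamma$ meets $\mathcal O$, then the solution from a point of $\Gamma\cap\mathcal O$ is tame by (PB1) and Lemma~\ref{lem:cases}. In both cases Lemma~\ref{lem:tame} gives a slow pair.

It remains to treat the case where $\Gamma\cap\mathcal O=\emptyset$ and $\Gamma$ contains a point $p$ with $F(p)\ne0$. Here we find a bounded solution for a constant positive input, which is a slow pair. The solution $\xi^0$ lies in $\mathcal O$, so it is not periodic. Let $\Sigma$ be a closed transversal segment with $p$ in its interior. By (PB2), the consecutive intersections $p_1,p_2,\dots$ of $\xi^0$ with $\Sigma$ move strictly monotonically towards $p$. Let $J_j$ be the Jordan curve formed from $p_j$ and $p_{j+1}$. For $j\ge2$ it separates $p_1$ from $p$.

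\emph{Case 1: $p$ lies outside $J_j$ for every $j\ge2$.} Then $p_1$ lies inside all these curves. Take an open disc that contains the closure of the orbit of $\xi^0$, and hence every $J_j$. Solve \eqref{eq:open} from $p_1$ with $s\equiv s_0$. If this solution left the disc, a compact arc of it would meet every $J_j$ with $j\ge2$. The curves $J_j$ approach $\Gamma$ uniformly, so the arc would meet $\Gamma$. This is impossible, because the arc lies in $\mathcal O$. Hence the solution is bounded.

\emph{Case 2: $p$ lies inside $J_j$ for some $j\ge2$.} For small $\delta>0$, the field $H(\delta,\cdot)$ is transversal to $\Sigma$. Its solution from $p_j$ next meets $\Sigma$ near $p_{j+1}$, at a point between $p_j$ and $p$. The resulting Jordan curve is uniformly close to $J_j$, so it has the same nonzero winding number about $p$. By (PB2) for the field $H(\delta,\cdot)$, the solution stays inside this curve from then on. Hence it is bounded.
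\end{proof}

\begin{corollary}\label{cor:rates}
Suppose that Assumption 3 holds, and let $r$ be a rate. Some controller \eqref{eq:ctrl} with $m$ adaptive laws guarantees $r$ for $\mathcal P$ if and only if
\[
\lim_{t\to\infty}\frac{\ln r(t)}{t}=0\quad(m=1,2),\qquad\qquad
\liminf_{t\to\infty}\frac{\ln r(t)}{t}>-\infty\quad(m\ge3).
\]
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems \ref{thm:three} and \ref{thm:one}, after adding constant states. Necessity for $m\le2$ follows from Theorem~\ref{thm:two}. For any $m$, a bounded closed-loop solution satisfies $|\dot x|\le L|x|$ for some $L$, by Assumption~1 and $\alpha(0,\xi)=0$. Hence $|x(t)|\ge|x(0)|e^{-Lt}$, which gives necessity for $m\ge3$.
\end{proof}

The laws of \citet{Hou2015} stop adapting at $x=0$. This alone rules out every rate.

\begin{proposition}\label{prop:norate}
Suppose that Assumption 3 holds. A controller \eqref{eq:ctrl} with $h(0,\xi)\equiv0$ guarantees no rate, whatever the number of laws.
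\end{proposition}

\begin{proof}
Fix a rate $r$ and $\xi(0)\in\Xi$. Choose $L>0$ such that $|H(s,\xi)|\le Ls$ for $0\le s\le s_0$ and $|\xi-\xi(0)|\le1$. Choose times $t_j$ with $r(t_j)\le4^{-j}$, and put
\[
s(t)=\delta\sum_{j\ge1}2^{-j}\operatorname{sech}(t-t_j),\qquad \delta=\min\{s_0,1/(4L)\}.
\]
This is a test signal with $\int_0^\infty s\,dt<1/L$, so the solution of \eqref{eq:open} stays within distance $1$ of $\xi(0)$. By Lemma~\ref{lem:real}, $x=s\eone$ occurs in closed loop. But $s(t_j)/r(t_j)\ge2^j\delta$.
\end{proof}

\begin{remark}\label{rem:uniform}
Under Assumption~3, no controller \eqref{eq:ctrl} can bound the supremum in \eqref{eq:rate} uniformly over bounded sets of initial states and parameters. Let $\xi^0$ be a bounded solution of $\dot\xi=F(\xi)$ from $\Xi$. Let $L>0$ be a Lipschitz constant of $H$ on $[0,s_0]$ times a ball that contains the unit neighbourhood of its orbit. On $[0,T]$ take $s=s_0e^{2L(t-T)}$ and $\xi(0)=\xi^0(0)$. Gronwall's inequality gives $|\xi-\xi^0|\le s\le1$. So the parameters in Lemma~\ref{lem:real} are bounded on $[0,T]$ independently of $T$, while $|x(0)|\le s_0$ and $|x(T)|=s_0$. Designs with an unbounded exponential weight \citep{Song2017,Ye2022} are not of the form \eqref{eq:ctrl} with bounded state, and they do give uniform estimates.
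\end{remark}

\begin{remark}
Lemma~\ref{lem:tame} also explains why $\zeta$ oscillates ever more slowly in \eqref{eq:laws}. Under Assumption~3, neither a convergent nor a periodic free motion of the controller is compatible with an exponential rate. The constants $N$, $R$ and $\Lambda$ were chosen to keep the proof short, and are far too large for implementation.
\end{remark}

\section{Examples}

\subsection{Scalar Example}

Let $\dot x=\theta(t)x+u$ with $\theta$ bounded, and take $u=-(k+x^2)x$ and $E=x^2/(1+x^2)$. Then \eqref{eq:lyap} holds with $z=x$ and $\Omega=x^2$. The same control law gives three different guarantees.
\begin{itemize}
\item With $\dot k=E$, the state converges to zero. No rate holds, by Proposition~\ref{prop:norate}.
\item With $\dot k=\sin^2k+E$, every solution satisfies $|x(t)|=O(t^{-1/2})$. Indeed, a bounded gain increases to a multiple of $\pi$, and its distance $y$ from that value obeys $\dot y\le-\sin^2y$. This gives (G2), and (G3) follows as in Theorem~\ref{thm:one}.
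\item With the laws \eqref{eq:laws}, every solution satisfies $|x(t)|=O(e^{-\lambda t})$.
\end{itemize}
By Theorem~\ref{thm:two}, no controller \eqref{eq:ctrl} with two laws achieves the last guarantee, even for this linear scalar plant.

\subsection{Second-order Example}

\citet{Hou2015} simulate the system
\[
\dot x_1=\theta_1\big(x_1+x_2+x_2^3/5\big),\qquad
\dot x_2=\theta_2\big(x_1x_2+u+u^3/7\big),
\]
where $\theta_1,\theta_2$ vary in unknown compact subintervals of $(0,\infty)$. They use the bounding functions $\rho_1=1$, $\rho_2=(1+x_1^2+x_2^2)/4$ and $\phi_1=1+x_2^2/5$, which satisfy Assumption~3. Their controller has two laws and guarantees no rate for the class $\mathcal P$ defined by these functions. By Corollary~\ref{cor:rates}, one law can guarantee $e^{-t/\ln(e+t)}$ for this class. No controller \eqref{eq:ctrl} with two laws guarantees any $e^{-\lambda t}$, and three laws guarantee any prescribed $e^{-\lambda t}$. The negative statements concern the class $\mathcal P$, while the positive ones apply in particular to the displayed system.

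\section{Conclusion}

For the uncertain pure-feedback systems of \citet{Hou2015}, a smooth time-invariant controller with bounded signals can guarantee any exponential rate using three adaptive laws, whatever the plant order. Under Assumption~3, and within the controller class \eqref{eq:ctrl}, three is the least possible number. One or two laws give exactly the subexponential rates. The lower bound uses time-varying parameters, an open set of initial controller states, and the condition $\alpha(0,\xi)=0$. We do not know whether it persists for a single prescribed initial state or without that condition, nor whether three real-analytic laws suffice.

\end{document}
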